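# On the Carr–Vempala equivalence for the asymmetric and symmetric traveling salesman problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Carr and Vempala states that two assertions are equivalent. The first is that the Held-Karp relaxation of the metric asymmetric TSP has integrality gap at most 4/3. The second is that 4/3 times any ultra-fundamental extreme point of the symmetric relaxation is a convex combination of leafless Eulerian graphs. We give a short, self-contained proof of this theorem by showing that a single digraph on 21 vertices refutes both assertions. Their failure was known, for the second assertion as a consequence of the theorem; our contribution is the direct proof.

## 1. Introduction

The Held-Karp relaxation [5] is the standard lower bound for both the Symmetric and the Asymmetric Traveling Salesman Problem (STSP and ATSP). Carr and Vempala [1, Theorem 14] linked the two problems by showing that the following assertions are equivalent. The terms are defined in Sections 1.1 and 3.

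**(A)** The metric ATSP relaxation has integrality gap at most 4/3.

**(B)** If $x$ is an ultra-fundamental STSP extreme point, then $\frac43x$ is a convex combination of leafless Eulerian graphs.

To derive (A) from (B), they expand an arbitrary ATSP extreme point along an Euler tour into a fundamental one, insert directed gadgets, and orient a leafless decomposition case by case. Their converse uses a polyhedral characterization of integrality gaps, an auxiliary linear program, and a limit over ever longer gadgets.

Charikar, Goemans and Karloff [2] later showed that the ATSP gap is at least 2. Thus (A) is false, and by the theorem so is (B). The gaps of small instances are computed in [4, 8]. Any counterexample to (A) disposes of the converse, so the shortest earlier proof we know consists of such a counterexample together with the derivation of (A) from (B) in [1].

Here we obtain the whole theorem from one example, a directed circular ladder with seven rungs. A short count shows that it violates (A) (Section 2). Because the number of rungs is odd, splitting each vertex in two already gives a fundamental STSP extreme point (Section 3). An averaging argument then shows that the associated ultra-fundamental point violates (B) (Section 4). We need neither the Euler tour expansion, nor the directed gadgets, nor the case analysis, and we use no result of the papers cited.

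Several ingredients have earlier sources. The ladder is the second level of the construction in [2], with shorter rungs and with costs on the vertices (for vertex costs see also [7]). Our check of its feasibility follows [3, Lemma 3.8]. Vertex splitting is a classical transformation [6]. The averaging argument streamlines an idea of Carr and Vempala [1, Lemma 7 and Section 4]. What we add is the count in Lemma 1 and the observation that the same ladder serves for both assertions.

### 1.1. Relaxations of the TSP

On a set $V$ of at least three vertices, the STSP relaxation consists of the vectors $x\ge0$ on the edges of the complete graph with

$$x(\delta(v))=2\quad(v\in V),\qquad x(\delta(S))\ge2\quad(\emptyset\ne S\subsetneq V).$$

Taking $S=\{u,v\}$ shows that $x_{uv}\le1$. An edge of value 1 is a *1-edge*, and a path of such edges is a *1-path*. The ATSP relaxation consists of the vectors $y\ge0$ on the arcs of the complete digraph with

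$$y(\delta^+(v))=y(\delta^-(v))=1\quad(v\in V),\qquad y(\delta^+(S))\ge1\quad(\emptyset\ne S\subsetneq V).$$

The extreme points of these polytopes are the *STSP* and *ATSP extreme points*. The metric *integrality gap* is the supremum, over all instances with positive costs obeying the triangle inequality, of the minimum cost of a Hamilton cycle divided by the minimum cost over the relaxation.

An *Eulerian graph* is a connected spanning multigraph with all degrees even. It is *leafless* if it has no *leaf*, that is, no vertex of degree 2 with only one neighbor. An *Eulerian digraph* is a connected spanning directed multigraph in which indegree equals outdegree at each vertex. We identify multigraphs with their vectors of multiplicities.

## 2. A lower bound on the integrality gap

The *ladder* $D$ has vertices $a_i,m_i,b_i$ for $i\in\mathbb Z_7$, and arcs

$$a_i\to a_{i+1},\qquad b_{i+1}\to b_i,\qquad a_i\rightleftarrows m_i\rightleftarrows b_i .$$

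We call $\{a_i,m_i,b_i\}$ *rung* $i$, and we call the 14 vertices $a_i,b_i$ *outer*. The two arcs between consecutive rungs form a *link*.

```
... --> a0 --> a1 --> a2 --> ...
        ⇅      ⇅      ⇅
        m0     m1     m2
        ⇅      ⇅      ⇅
... <-- b0 <-- b1 <-- b2 <-- ...
```

**Fig. 1.** Three of the seven rungs of $D$

Let $z$ be $1/2$ on the arcs of $D$ and 0 elsewhere. It satisfies the ATSP degree equations. The arcs of $D$ are partitioned into two directed 7-cycles and fourteen directed 2-cycles, and $D$ stays connected when the arcs of any one of these cycles are deleted. So every cut is crossed by at least two of the cycles, each in both directions. Hence $z$ is feasible.

**Lemma 1.** *A closed walk in $D$ through all vertices makes at least 19 visits to outer vertices.*

*Proof.* Call rung $i$ *light* if $a_i$ and $b_i$ are each visited exactly once. Every other rung accounts for at least three outer visits.

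In a light rung, a visit to $m_i$ lies between two different outer visits, so the walk contains $a_i\to m_i\to b_i$ or $b_i\to m_i\to a_i$. In the first case these steps are the only departure from $a_i$ and the only arrival at $b_i$, so the link between rungs $i$ and $i+1$ is unused. In the second case the link between rungs $i-1$ and $i$ is unused, for the same reason.

Deleting two links disconnects $D$, so at most one link is unused. Therefore at most two rungs are light, and there are at least $3\cdot7-2=19$ outer visits. □

**Corollary 1.** *The metric ATSP relaxation has integrality gap at least $19/14>4/3$.*

*Proof.* Give an arc of $D$ length 1 if its tail is outer and length 0 otherwise. Let $c$ be the shortest path distances. Then $c\cdot z\le14$. A Hamilton cycle expands into a closed walk in $D$ of the same cost, and this cost is at least 19 by Lemma 1. Adding $\epsilon>0$ to every cost makes the costs positive, preserves the triangle inequality, and gives a ratio of at least $(19+21\epsilon)/(14+21\epsilon)$. Let $\epsilon\to0$. □

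## 3. Fundamental extreme points

We recall two definitions from [1].

**Definition 1.** An STSP extreme point is *fundamental* if its support is 3-regular, every vertex meets a 1-edge, and its fractional edges form a Hamilton cycle.

A *gadget* with ends $u,v$ has two triangles $p_1p_2p_3$ and $q_1q_2q_3$, whose edges have value $1/2$, and four long 1-paths. Two *end paths* join $u$ to $p_1$ and $q_1$ to $v$. Two *middle paths* join $p_2$ to $q_2$ and $p_3$ to $q_3$. All vertices other than $u$ and $v$ are new.

```
              p2 ======= q2
             / |          | \
 u ======= p1  |          |  q1 ======= v
             \ |          | /
              p3 ======= q3
```

**Fig. 2.** The gadget; double lines are 1-paths

**Definition 2.** An STSP extreme point is *ultra-fundamental* if it arises from a fundamental one by replacing every 1-edge with a gadget.

No particular length is prescribed for the long paths in [1]. The gadgets we construct have at least four edges in each path. Their lengths are otherwise arbitrary, so it does not matter what lower bound "long" is taken to impose.

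### 3.1. Splitting vertices

Let $y$ be a vector on the arcs of the complete digraph on $V$. Replace each $v\in V$ by two vertices $v^-,v^+$. Define $y'$ to be 1 on each edge $v^-v^+$, to be $y_{uv}$ on each edge $u^+v^-$ with $u\ne v$, and to be 0 elsewhere. Obtain $y''$ from $y'$ by replacing each edge $v^-v^+$ with a gadget.

**Lemma 2.** *If $y$ is an ATSP extreme point, then $y'$ and $y''$ are STSP extreme points.*

*Proof.* The degree equations are immediate. With the directions $v^-\to v^+$ and $u^+\to v^-$, the vector $y'$ is a circulation, so every cut carries the same value in both directions. This value is at least 1, since the cut either contains an edge $v^-v^+$ or comes from a cut of $y$. Thus $y'$ is feasible.

A gadget is half the sum of three subgraphs: the two paths $u\cdots p_1p_j\cdots q_jq_1\cdots v$ for $j=2,3$, and the cycle $p_2\cdots q_2q_3\cdots p_3p_2$. Any two of them together connect all vertices of the gadget, so a cut that splits the gadget meets at least two of them. Its value inside the gadget is therefore at least 1. If it does not separate the ends, it meets each subgraph an even number of times, and its value is at least 2.

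Now consider a cut of $y''$. If it separates two vertices of $y'$, its value is at least that of the cut it induces in $y'$. Otherwise it splits some gadget without separating the ends. Thus $y''$ is feasible.

Suppose $y''$ is the midpoint of two feasible points. Both agree with $y''$ wherever it is 0 or 1, and the degree equations then force the value $1/2$ on the triangles. So they have the form $y_1''$ and $y_2''$, where $y=(y_1+y_2)/2$. Their degree equations, and their cut constraints for unions of gadgets, show that $y_1$ and $y_2$ are feasible for the ATSP relaxation. Hence $y_1=y_2=y$. The same argument applies to $y'$, with the edges $v^-v^+$ in place of the gadgets. □

### 3.2. Splitting the ladder

**Lemma 3.** *The point $z'$ is a fundamental STSP extreme point, and $z''$ is an ultra-fundamental one.*

*Proof.* Each vertex of $z'$ meets one 1-edge $v^-v^+$ and two edges of value $1/2$. Following the latter from $a_i^+$ gives the path

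$$a_i^+,\quad a_{i+1}^-,\quad m_{i+1}^+,\quad b_{i+1}^-,\quad b_{i+2}^+,\quad m_{i+2}^-,\quad a_{i+2}^+ .$$

It runs through all six types of vertex and advances the index by 2. Since 7 is odd, these seven paths join into a Hamilton cycle.

By Lemma 2, it remains to show that $z$ is extreme. Let $y$ be any feasible ATSP point supported on $D$. By the degree equations, the values of $y'$ alternate along the Hamilton cycle. So $y$ has one value $t$ on all arcs $a_i\to a_{i+1}$ and $m_i\rightleftarrows b_i$, and the value $1-t$ on the other arcs of $D$. The cut constraints for $\{a_0,m_0\}$ and $\{m_0,b_0\}$ read $2t\ge1$ and $2(1-t)\ge1$. Thus $y=z$, and $z$ is extreme. □

## 4. The main theorem

**Theorem 1.** *Assertions (A) and (B) are equivalent. More precisely, both are false: the integrality gap in (A) is at least $19/14$, and (B) fails for $x=z''$.*

We use the following lemma, whose proof comes after that of the theorem.

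**Lemma 4.** *Let $y$ be feasible for the ATSP relaxation, and form $y''$ with at least four edges in each gadget path. If $\frac43y''$ is a convex combination of leafless Eulerian graphs, then $\frac43y$ is a convex combination of Eulerian digraphs.*

*Proof of Theorem 1.* Corollary 1 gives the claim about (A). By Lemma 3, the point $z''$ is ultra-fundamental. Suppose $\frac43z''$ were a convex combination of leafless Eulerian graphs. By Lemma 4, $\frac43z$ would be a convex combination of Eulerian digraphs, necessarily supported on $D$. On average their Euler tours would make

$$\frac43\cdot14=\frac{56}{3}<19$$

visits to outer vertices, contradicting Lemma 1. □

*Proof of Lemma 4.* Regard the convex combination as a random leafless Eulerian graph $K$ with mean $\frac43y''$, discarding terms with coefficient zero. Then $K$ uses only edges in the support of $y''$, and every vertex has mean degree $8/3$. We use twice the fact that if $X\ge Y$ always, and $X$ and $Y$ have the same mean, then $X=Y$ always.

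Fix $v\in V$ and consider its gadget. Since degrees are even, the multiplicities along each of the four 1-paths have a common parity. Call the path *odd* or *even* accordingly. An interior vertex of an odd path has degree at least 2. An interior vertex of an even path has degree at least 4, as it is neither isolated nor a leaf.

Choose any one interior vertex on each of the three paths leaving a triangle. Since $K$ crosses the cut around the triangle an even number of times, at least one of these paths is even. So the three degrees sum to at least 8. The mean of this sum is $3\cdot\frac83=8$, and hence equality always holds. It follows that all interior degrees are exactly 2 on odd paths and exactly 4 on even paths.

An odd path therefore has multiplicity 1 throughout. An even path either has multiplicity 2 throughout or alternates between 0 and 4. Alternation would omit at least two edges of the path and disconnect the vertices between them, so it does not occur. The two end paths have the same parity, because one edge from each forms a cut. Thus they have a common multiplicity $k_v\in\{1,2\}$.

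Let $H$ be the digraph on $V$ with one arc $u\to w$ for each copy of the edge $u^+w^-$ in $K$. It has mean $\frac43y$, and it is connected because it arises from $K$ by contracting the gadgets. Let $d$ be the outdegree of $v$ in $H$. The degree of $v^+$ in $K$ is $k_v+d$, so $d$ has the parity of $k_v$. Moreover $d\ne0$, since otherwise $k_v=2$ and $v^+$ is a leaf. Hence $d\ge k_v$. Both $d$ and $k_v$ have mean $4/3$, so $d=k_v$ always. The same argument at $v^-$ shows that the indegree of $v$ is $k_v$. Thus $H$ is an Eulerian digraph. □

## 5. Remarks

Lemmas 2 and 4 apply to every ATSP extreme point, so they also retain the reduction between the two problems. If $y$ is an optimal extreme point of a metric ATSP instance, then $y''$ is an STSP extreme point. Any leafless decomposition of $\frac43y''$ yields a tour within $4/3$ of the relaxation, by shortcutting the cheapest of the digraphs $H$. This proves directly, without the ladder, that the leafless conjecture for all STSP extreme points implies (A), which is the form of the result announced in the introduction of [1].

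We do not obtain a point-by-point reduction in the other direction. The argument for that direction in [1] turns a given ultra-fundamental STSP point into an ultra-fundamental ATSP point by directing its edges. This requires the underlying fundamental point to have bipartite support, with the tails of the fractional arcs on one side and their heads on the other. Definition 1 does not ensure this: the 8-cycle with value $1/2$ on its edges and value 1 on its four long diagonals is fundamental and contains a 5-cycle. The proof of Theorem 1 needs no such orientation.

## References

[1] Carr, R., Vempala, S.: On the Held-Karp relaxation for the asymmetric and symmetric traveling salesman problems. Math. Program. **100**, 569–587 (2004)

[2] Charikar, M., Goemans, M.X., Karloff, H.: On the integrality ratio for the asymmetric traveling salesman problem. Math. Oper. Res. **31** (2), 245–252 (2006)

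[3] Cheriyan, J., Gao, Z., Georgiou, K., Singla, S.: On integrality ratios for asymmetric TSP in the Sherali-Adams hierarchy. arXiv:1405.0945, 2014

[4] Elliott-Magwood, P.: The integrality gap of the asymmetric travelling salesman problem. Ph.D. thesis, University of Ottawa, 2008

[5] Held, M., Karp, R.M.: The traveling-salesman problem and minimum spanning trees. Oper. Res. **18**, 1138–1162 (1970)

[6] Jonker, R., Volgenant, T.: Transforming asymmetric into symmetric traveling salesman problems. Oper. Res. Lett. **2**, 161–163 (1983)

[7] Köhne, A., Traub, V., Vygen, J.: The asymmetric traveling salesman path LP has constant integrality ratio. arXiv:1808.06542, 2018

[8] Sosso, A., Bernardelli, A.M., Gualandi, S.: The cloven traveling salesman: cycle covers and the integrality gap of small ATSP instances. arXiv:2511.05045, 2025
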